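# Multivariate quantiles inside the convex hull with nested contours and bounded influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconditional regression for a vector response calls for a quantile that stays in the convex hull of the data, has contours that do not cross, and has a bounded influence function. Geometric quantiles fail the first requirement and transport quantiles the third. We construct quantiles in $\mathbb R^p$, $p\ge2$, that meet all three for every distribution whose density is bounded by a multiple of $(1+|y|)^{-p-a}$ for some $a>0$. They invert a monotone rank map, obtained by applying a score function $\ell$ to halfspace probabilities and averaging over directions.

For unbounded scores with a continuous positive derivative we find a sharp threshold. The quantile function is a diffeomorphism onto the interior of the convex hull, for all distributions in this class, if and only if $\int_0^{1/2}\ell(1-t)t^{p-2}dt=\infty$. The same condition is necessary and sufficient for bounded influence on the class. Under it, sample quantiles lie in the convex hull of the sample and obey a root-$n$ functional central limit theorem on compact index sets. Collinear samples give back the ordinary quantiles. We also derive unconditional partial effects in nonseparable models that satisfy a differentiability and growth condition.

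*Keywords:* Convex Hull, Influence Function, Multivariate Ranks, Quantile Contours, RIF Regression

## 1 Introduction

The method of Firpo, Fortin and Lemieux (2009) measures how covariates move a feature of the unconditional distribution of an outcome, by regressing its Recentered Influence Function (RIF) on them. Merlo, Petrella, Salvati and Tzavidis (2024) carried this method over to quantiles of vector outcomes. Their analysis asks three things of a multivariate quantile. It should lie in the convex hull of the data. Its contours should be nested and fill that hull as the level becomes extreme. Its influence function should be regular enough to serve as the response in a regression.

The two best known definitions each miss one requirement. Geometric quantiles (Chaudhuri 1996; Koltchinskii 1997) are monotone and robust, but they leave the convex hull. Under finite variance they diverge at one and the same rate, whatever the tails (Girard and Stupfler 2017). Transport quantiles (Chernozhukov et al. 2017; Hallin et al. 2021) are monotone and respect the support. However, González-Sanz et al. (2026) proved that their influence function is unbounded, with infinite variance, even for smooth densities on bounded convex sets. Among other proposals, entropic regularizations (Carlier et al. 2022) no longer return the ordinary quantile in dimension one, and the directional quantiles of Hallin, Paindaveine and Šiman (2010) are hyperplanes rather than points.

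Merlo et al. (2024) adopt the weighted estimating equation of Breckling, Kokic and Lübke (2001) and Kokic, Breckling and Lübke (2002). They assume that its derivative matrix is positive definite, and they state nestedness without proof. The closest later work is that of Merlo, Bignozzi, Petrella and Salvati (2026). Their M-extremiles, which include weighted spatial medians, are unique, lie in the convex hull and come with an asymptotic theory. To our knowledge, the robust members of that family have not been shown to be monotone or one-to-one in level and direction, so they provide no rank map.

We show that the three requirements can be met together. The geometric rank is an average over directions of centered univariate ranks. We apply a score function $\ell$ to these ranks before averaging, and we invert the result. The quantile function is then the gradient of a convex function, and the growth of $\ell$ separates three regimes.

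1. If $\ell$ is bounded, every noncentral quantile leaves the convex hull for some distribution.
2. If $\ell$ is unbounded but $\int_0^{1/2}\ell(1-t)t^{p-2}dt<\infty$, the quantiles of boundedly supported distributions stay in the hull. They can reach its boundary, where the influence of an observation can be infinite.
3. If the integral diverges, the quantile function is a diffeomorphism onto the interior of the hull, with bounded influence function.

The statements about influence and differentiability require $\ell$ to have a continuous positive derivative. The third holds for every density bounded by a multiple of $(1+|y|)^{-p-a}$, $a>0$. The density need not be continuous or bounded below, its support need not be convex or connected, and its mean need not exist.

Several ingredients are borrowed. Score functions come from the theory of rank tests. Averages over projections underlie integrated depths (Ramsay, Durocher and Leblanc 2019). With a normal score, our rank map is, up to normalization, the averaged one-dimensional transport used in sliced Wasserstein algorithms (Rabin et al. 2012). Our contribution is the analysis of its inverse as a quantile, and above all the threshold in the third regime.

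Section 2 fixes notation. Section 3 defines the quantiles and gives their geometric, robustness and sampling properties. Section 4 treats unconditional partial effects, and Section 5 lists limitations. Proofs are collected in the Supplementary Materials at the end.

## 2 Notation and preliminary results

Throughout, $p\ge2$, $|\cdot|$ is the Euclidean norm and a prime denotes transposition. For $Y\sim P$ on $\mathbb R^p$, let $K_P$ be the closed convex hull of the support and $\Omega_P$ its interior. Put
$$F_g(s)=P(g'Y\le s),\qquad F(g,\theta)=F_g(g'\theta),\qquad D_P(\theta)=\inf_{g\ne0}F(g,\theta).$$
Thus $D_P$ is the halfspace depth. The influence function of a functional $\nu$ is
$$IF(y)=\lim_{t\downarrow0}\frac{\nu((1-t)P+t\delta_y)-\nu(P)}{t},\tag{1}$$
and $RIF(y)=\nu(P)+IF(y)$.

Let $\gamma$ be $\sqrt{\pi/2}$ times the standard Gaussian measure on $\mathbb R^p$. For $x\ne0$,
$$\int|g'x|\,d\gamma(g)=|x|,\qquad \int g\,\operatorname{sgn}(g'x)\,d\gamma(g)=\frac{x}{|x|}.\tag{2}$$
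If $\theta$ is not an atom of $P$, the geometric rank can therefore be written as
$$\mathbb E\left[\frac{\theta-Y}{|\theta-Y|}\right]=\int g\,\{2F(g,\theta)-1\}\,d\gamma(g).\tag{3}$$
A map $R$ is *monotone* if $\{R(\theta)-R(\vartheta)\}'(\theta-\vartheta)\ge0$ for all $\theta,\vartheta$ in its domain.

## 3 Methodology

A *score* is a continuous, strictly increasing function $\ell:(0,1)\to\mathbb R$ with $\ell(1-t)=-\ell(t)$. We extend it to $[0,1]$ by its limits, which may be infinite. Replacing $2t-1$ by $\ell(t)$ in (3) gives the *score rank*
$$R_P(\theta)=\int g\,\ell(F(g,\theta))\,d\gamma(g).\tag{4}$$
It is defined whenever the integral converges absolutely, in particular on $\Omega_P$.

To invert (4), suppose that $P$ is not a point mass and fix $o$ in the relative interior of $K_P$. For $|v|<\ell(1)$, define
$$\Phi_P(\theta)=\int\!\!\int_{g'o}^{g'\theta}\ell(F_g(s))\,ds\,d\gamma(g),\qquad Q_P(v)=\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\{\Phi_P(\theta)-v'\theta\}.\tag{5}$$
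The function $\Phi_P$ is convex and may equal $+\infty$. The choice of $o$ changes it only by a constant.

The quantile of level $\tau\in(0,1)$ in the unit direction $u$, and the region of level $\tau\le1/2$, are
$$\theta_{\tau,u}=Q_P(\ell(\tau)u),\qquad \mathcal C_\tau=\{Q_P(v):|v|\le\ell(1-\tau)\}.$$
By construction $\theta_{1-\tau,u}=\theta_{\tau,-u}$. The quantiles are equivariant under translations, positive rescalings, and orthogonal maps acting on both $Y$ and $u$.

**Theorem 1.** *Let $\ell$ be a score, let $P$ not be a point mass, and let $|v|<\ell(1)$.*

*(i) The minimum in (5) is attained. If $P$ is not carried by a line, the minimizer is unique, and $Q_P$ is continuous and is the gradient of a convex function. If $\theta\in\Omega_P$ is not an atom, then $Q_P(v)=\theta$ if and only if $R_P(\theta)=v$.*

*(ii) If $\ell$ is unbounded and $P$ has bounded support, every minimizer lies in $K_P$. If in addition $P$ is carried by a line with unit direction $u$, the minimizers for $v=\ell(\tau)u$ are exactly the ordinary $\tau$-quantiles on that line, oriented by $u$.*

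*(iii) If $\ell$ is bounded and $v\ne0$, then $Q_P(v)\notin K_P$ for the uniform distribution on some box.*

*Proof.* Section S1 of the Supplementary Materials. ∎

For inference we must also keep the quantile off the boundary of the hull. We use two assumptions.

**(A1)** The score $\ell$ is unbounded and has a continuous derivative $\dot\ell>0$ on $(0,1)$.

**(A2)** $P$ has a density satisfying $f(y)\le C(1+|y|)^{-p-a}$ for some $C,a>0$.

Assumption (A2) covers Gaussian and Student distributions and all bounded densities with bounded support. We call a score *steep* if
$$\int_0^{1/2}\ell(1-t)\,t^{p-2}\,dt=\infty.\tag{6}$$
The power score $\ell_\kappa(t)=(1-t)^{-\kappa}-t^{-\kappa}$, $\kappa>0$, satisfies (A1). It is steep exactly when $\kappa\ge p-1$.

For $\theta\in\Omega_P$, introduce a norm and a matrix,
$$N_\theta(x)=\frac12\int|g'x|\,\dot\ell(F(g,\theta))\,d\gamma(g),\qquad M(\theta)=\mathbb E[\nabla^2N_\theta(Y-\theta)].\tag{7}$$
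The following is our main result.

**Theorem 2.** *Let (A1) hold.*

*(i) Suppose that $\ell$ is steep and $P$ satisfies (A2). Then $Q_P$ is a $C^1$ diffeomorphism of $\mathbb R^p$ onto $\Omega_P$. Its inverse is $R_P$, whose Jacobian $M(\theta)$ is positive definite. For every $v$, the influence function of $\theta=Q_P(v)$ exists at every $y$ and is bounded in $y$. It vanishes at $y=\theta$, and otherwise*
$$IF(y;v)=M(\theta)^{-1}\{\nabla N_\theta(y-\theta)-\mathbb E[\nabla N_\theta(Y-\theta)]\}.\tag{8}$$

*(ii) If $\ell$ is not steep, both conclusions fail for the uniform distribution on a half ball. One of its quantiles lies on the boundary of $K_P$, and for some $y$ the quotient in (1) for that quantile tends to infinity in norm.*

*Proof.* Section S2 of the Supplementary Materials. ∎

In case (i), the contours $\partial\mathcal C_\tau$, $\tau<1/2$, are disjoint $C^1$ images of spheres. They bound strictly nested regions whose union is $\Omega_P$. Every point of $\Omega_P$ other than the center $Q_P(0)$ has exactly one level $\tau<1/2$ and one direction.

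**Remark 1.** In Theorem 2(i), and in Theorems 6 and 7 below, steepness serves only to keep the quantiles in $\Omega_P$. Under (A1) and (A2), these results therefore hold without steepness when $K_P=\mathbb R^p$. They also hold for $\ell_\kappa$ with $\kappa\ge(p-1)/(p+1)$ when $K_P$ is *round*, meaning that each of its boundary points lies on the boundary of a ball containing $K_P$. This is verified in Section S2.

The next result shows that the level $\tau$ keeps two of its univariate meanings.

**Theorem 3.** *Let $0<\tau<1/2$ and $|u|=1$.*

*(i) Let $\ell$ be any score and $\Omega_P\neq\emptyset$. As $H$ ranges over all distributions, the quantile $\theta_{\tau,u}$ of $(1-\epsilon)P+\epsilon H$ is bounded if $0<\epsilon<\tau$ and unbounded if $\tau<\epsilon<1$.*

*(ii) Let $\ell=\ell_\kappa$ with $\kappa\ge p-1$, let (A2) hold, and let $\tau<D_P(o)$. There is a constant $C$, depending only on $p$ and $\kappa$, such that*
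$$D_P(\theta_{\tau,u})\le\tau\le C\,P\left(|Y-o|>\tfrac12|\theta_{\tau,u}-o|\right).$$

*Proof.* Section S3 of the Supplementary Materials. ∎

By (i), the breakdown point is $\tau$. By (ii), as $\tau\to0$, $|\theta_{\tau,u}|$ has the order $\sqrt{\log(1/\tau)}$ for a nondegenerate Gaussian distribution, and $\tau^{-1/a}$ for a Student distribution with $a$ degrees of freedom. These are the orders of the marginal quantiles. Geometric quantiles have the order $\tau^{-1/2}$ in both cases when the variance is finite.

We next ask whether the rank map determines the distribution.

**Theorem 4.** *Let $\ell$ be a score. Let $P$ and $\tilde P$ have the same convex hull $K$, with nonempty interior, and let $R_P=R_{\tilde P}$ almost everywhere in that interior. Then $P=\tilde P$ in each of the following cases:*

*(a) both distributions have finite support;*

*(b) $K$ is bounded and $\ell(1-t)=O(1/t)$ as $t\to0$;*

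*(c) $\ell(1-t)=O(t^{-\kappa})$ with $0<\kappa<1$, and $P$ has a finite moment of order greater than $1/(1-\kappa)$.*

*Proof.* Section S4 of the Supplementary Materials. ∎

For bivariate responses, $\ell_1$ is steep and also falls under (b). In any dimension, the power score with $\kappa=(p-1)/(p+1)$ gives the conclusions of both Theorem 2(i) and Theorem 4 on a smaller class. That class consists of the distributions satisfying (A2) whose hull is round or equal to $\mathbb R^p$, and which have a moment of order greater than $(p+1)/2$.

The form (4) is forced by a few requirements. The geometric rank, and the quantile case of the equation of Kokic et al. (2002), use the data only through the law $\mu_{P,\theta}$ of the sign $(\theta-Y)/|\theta-Y|$. Let $\mathcal M$ be the set of probability measures on the unit sphere that charge every open hemisphere.

**Theorem 5.** *Let $\rho:\mathcal M\to\mathbb R^p$ be weakly continuous and orthogonally equivariant. Suppose that, for every $P$, the map $\theta\mapsto\rho(\mu_{P,\theta})$ is monotone on the non-atoms of $\Omega_P$. Then this map has the form (4), for a continuous nondecreasing $\ell$ that satisfies $\ell(1-t)=-\ell(t)$ and does not depend on $P$.*

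*Proof.* Section S5 of the Supplementary Materials. ∎

Hence the threshold (6) cannot be avoided by another continuous, equivariant and monotone use of the signs.

**Remark 2.** The construction extends to the M-quantiles of Breckling and Chambers (1988) and to expectiles. For $0<c\le\infty$ and $|u|=1$, put $\psi_c(r)=\min\{\max(r,0),c\}$ and
$$F_u^c(s)=\frac{\mathbb E\psi_c(s-u'Y)}{\mathbb E\psi_c(s-u'Y)+\mathbb E\psi_c(u'Y-s)}.$$
The quantiles of $F^c_u$ are the Huber M-quantiles of $u'Y$, or its expectiles if $c=\infty$ (Jones 1994). Use $F^c_{g/|g|}(s/|g|)$ in place of $F_g(s)$ in (5). If $\ell$ is steep, $\mathbb E|Y|<\infty$ and $\Omega_P\ne\emptyset$, the resulting map is a homeomorphism of $\mathbb R^p$ onto $\Omega_P$. This includes every sample not contained in a hyperplane. The proof is in Section S2.

### 3.1 Estimation

Let $P_n$ be the empirical distribution of $Y_1,\dots,Y_n$ and put $\widehat Q=Q_{P_n}$. The problem (5) is convex. Its inner integral is piecewise linear in $g'\theta$, with slope $\ell(i/n)$ between the $i$-th and $(i+1)$-th ordered projections. No bandwidth is involved.

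By (2), every non-atom $\theta\in\Omega_P$ satisfies
$$|R_P(\theta)|\le\ell(1-D_P(\theta)).\tag{9}$$
Suppose that $\ell$ is unbounded and that the sample is not contained in a hyperplane. Every interior point of its convex hull has depth at least $1/n$. By (9) and Theorem 1, the sample regions are compact nested subsets of that hull, and they equal it as soon as $\tau\le1/n$.

### 3.2 Asymptotic properties

**(A3)** The observations $Y_1,\dots,Y_n$ are independent with distribution $P$.

**Theorem 6.** *Let (A1)–(A3) hold with $\ell$ steep, and let $V\subset\mathbb R^p$ be compact. Uniformly in $v\in V$,*
$$\sqrt n\{\widehat Q(v)-Q_P(v)\}=\frac1{\sqrt n}\sum_{i=1}^nIF(Y_i;v)+o_p(1).\tag{10}$$
*This process converges weakly, in the uniform norm on $V$, to a centered Gaussian process with covariance $\mathbb E[IF(Y;v)IF(Y;w)']$. Moreover, for fixed $v$ and the coordinate vectors $e_j$, the matrix with columns $\sqrt n\{\widehat Q(v+e_j/\sqrt n)-\widehat Q(v)\}$ converges in probability to $M(Q_P(v))^{-1}$.*

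*Proof.* Section S6 of the Supplementary Materials. ∎

The limit is joint over all directions and over any compact range of levels, so it covers whole contours.

## 4 Application to unconditional partial effects

Let $Y=h(X,\varepsilon)$. A shift of the $j$-th covariate produces $Y_t=h(X+te_j,\varepsilon)$, with distribution $P_t$. The unconditional quantile partial effect $\alpha_j(v)$ is the derivative of $Q_{P_t}(v)$ at $t=0$.

**(A4)** Almost surely, $t\mapsto Y_t$ has a derivative $\partial_jh(X,\varepsilon)$ at zero. There are constants $C,t_0>0$ such that $|Y_t-Y|\le C|t|(1+|Y|)$ for $|t|\le t_0$.

**Theorem 7.** *Let (A1), (A2) and (A4) hold with $\ell$ steep, and let $\theta=Q_P(v)$. Then*
$$\alpha_j(v)=M(\theta)^{-1}\,\mathbb E\left[\nabla^2N_\theta(Y-\theta)\,\partial_jh(X,\varepsilon)\right]=\frac{d}{dt}\,\mathbb E[RIF(Y_t;v)]\Big|_{t=0}.\tag{11}$$

*Proof.* Section S6 of the Supplementary Materials. ∎

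The partial effect is thus an average of individual effects with positive semidefinite matrix weights, normalized by their mean $M(\theta)$. If $\varepsilon$ is independent of $X$, then $m(x)=\mathbb E[RIF(h(x,\varepsilon);v)]$ is the RIF regression function. The last term of (11) is then the derivative of $\mathbb E[m(X+te_j)]$, as in Firpo et al. (2009).

Merlo et al. (2024) give a weighted-average representation for their functional under additive independent errors, and leave heteroskedastic errors for future work. For the present quantile, (A4) covers their model $Y=B'X+\operatorname{diag}(\Gamma'X)\varepsilon$ whenever $X$ is bounded and the entries of $\Gamma'X$ are bounded away from zero.

## 5 Conclusions

Under (A1) and (A2), a steep score yields a monotone quantile function that maps onto the interior of the convex hull, has bounded influence and can be estimated at rate $\sqrt n$. Among scores satisfying (A1), condition (6) is necessary for this to hold throughout the class.

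Some limitations remain. The quantiles are equivariant under similarities, and we claim no affine equivariance. The level $\tau$ is not the probability outside $\mathcal C_\tau$, and we do not obtain distribution-free ranks. For steep scores, we prove that the ranks determine the distribution only for finite supports and, when $p=2$ and $\ell(1-t)=O(1/t)$, for bounded supports. For $c>0$ we prove the geometric properties but give no sampling theory. The practical choice of score also remains to be studied.

## SUPPLEMENTARY MATERIALS

We take $o=0$, write $\Phi,R,K,\Omega$ without the subscript $P$, and let $C$ denote constants that may change. Standard facts on convex functions are in Rockafellar (1970). Two observations are used throughout.

**(F1)** For fixed $\theta$, $P(g'Y=g'\theta)=P\{\theta\}$ for almost every $g$. This follows from Fubini's theorem.

**(F2)** Let $L$ be a compact subset of the relative interior of $K$. There is $d>0$ such that both one-sided limits of $F_g$ at $g'\theta$ lie in $[d,1-d]$, for all $\theta\in L$ and all $g$ not orthogonal to the affine hull of $K$. Indeed, $P(u'Y>u'\theta)$ is positive and lower semicontinuous in $(u,\theta)$, for $\theta\in L$ and unit vectors $u$ parallel to that affine hull.

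### S1 Proof of Theorem 1

Put $\phi_g(\theta)=\int_0^{g'\theta}\ell(F_g(s))ds$. For almost every $g$, this function is convex and lower semicontinuous, $\phi_{-g}=\phi_g$, and by (F2)
$$\phi_g(\theta)\ge g'\theta\,\ell(F_g(0))\ge-C|g||\theta|.\tag{12}$$
So $\Phi=\int\phi_g\,d\gamma$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite on the relative interior of $K$.

When finite, $g\,\ell(F(g,\theta))$ is a subgradient of $\phi_g$ at $\theta$. Hence $R(\theta)\in\partial\Phi(\theta)$ whenever (4) converges absolutely. For $\theta\in\Omega$, dominated convergence gives the directional derivative
$$\partial_e\Phi(\theta)=\int g'e\;\ell(F_g(g'\theta\pm))\,d\gamma(g),\tag{13}$$
with the right limit if $g'e>0$ and the left limit otherwise. By (F1), $\nabla\Phi=R$ at the non-atoms of $\Omega$.

*(i)* For a unit vector $e$, monotone convergence and (2) give $\Phi(re)/r\to\ell(1)>|v|$ as $r\to\infty$. The closed convex set $\{\theta:\Phi(\theta)\le v'\theta\}$ contains $0$ but no ray from $0$. It is therefore compact, and the minimum is attained.

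Suppose that $\theta_0\ne\theta_1$ are both minimizers. Then $\Phi$, and hence almost every $\phi_g$, is finite and affine on the segment joining them. Since $\ell$ is strictly increasing, $F_g$ is constant strictly between $g'\theta_0$ and $g'\theta_1$. Thus, for almost every $g$,
$$P\big(\{g'(Y-\theta_0)\}\{g'(Y-\theta_1)\}<0\big)=0.$$
If $y$ is off the line through $\theta_0$ and $\theta_1$, the set of $g$ for which $g'(y-\theta_0)$ and $g'(y-\theta_1)$ have opposite signs is open and nonempty. By Fubini's theorem, $P$ is carried by that line.

When $P$ is not carried by a line, the convex conjugate $\Phi^*$ therefore has the single subgradient $Q_P(v)$ at each point of the open ball $\{|v|<\ell(1)\}$. So $Q_P=\nabla\Phi^*$, and this gradient is continuous. The last assertion of (i) is the first-order condition.

*(ii)* If $\theta\notin K$, then $g'\theta>\max_{y\in K}g'y$ on a nonempty open set of $g$. There $\phi_g(\theta)=\infty$, so $\Phi(\theta)=\infty$.

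In the collinear case, $\phi_g(ru)=|g'u|\int_0^r\ell(F_u(s))ds$. The objective at $ru$ is then $\int_0^r\{\ell(F_u(s))-\ell(\tau)\}ds$, whose minimizers are the $\tau$-quantiles of $F_u$.

*(iii)* For bounded $\ell$, (13) holds at every $\theta$. Choose coordinates with $v=|v|e_p$. Let $P_\eta$ be uniform on $[-1,1]^{p-1}\times[-\eta,\eta]$, with halfspace probabilities $F^\eta$ and quantile $\theta_\eta$.

If $\theta_\eta$ lay in the box for every $\eta>0$, then $\theta_\eta\to\theta_0\in[-1,1]^{p-1}\times\{0\}$ along some sequence $\eta\to0$. For almost every $g$, $F^\eta(g,\theta_\eta)\to F^0(g,\theta_0)$, and this limit does not depend on $g_p$. Hence
$$|v|=\int g_p\,\ell(F^\eta(g,\theta_\eta))\,d\gamma\to0,$$
a contradiction. ∎

### S2 Proof of Theorem 2 and of Remarks 1 and 2

**Step 1: steep scores exclude the boundary.** Let $\theta\notin\Omega$ with $\Phi(\theta)<\infty$. Choose a unit vector $u_0$ with $u_0'(y-\theta)\le0$ on $K$. Since $0\in\Omega$, we have $u_0'\theta>0$.

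By (A2), the direction of $Y-\theta$ has a bounded density on the sphere, namely $w\mapsto\int_0^\infty f(\theta+rw)r^{p-1}dr$. The event $u'(Y-\theta)>0$ confines this direction to the wedge $\{w:u'w>0\ge u_0'w\}$. Therefore, for unit vectors $u$,
$$1-F(u,\theta)\le C|u-u_0|.\tag{14}$$

Each $F_g$ is continuous. By convexity, (12) and monotone convergence,
$$\lim_{t\downarrow0}\frac{\Phi(\theta)-\Phi((1-t)\theta)}t=\int g'\theta\;\ell(F(g,\theta))\,d\gamma(g),$$
and the integrand is at least $-C|g|$. By (14), the directions in a small cap around $u_0$ contribute at least a positive multiple of $\int_0^{\eta}\ell(1-Ct)t^{p-2}dt$, for some $\eta>0$. This integral is infinite by (6). So $\theta$ minimizes (5) for no $v$, and $Q_P(\mathbb R^p)\subset\Omega$.

Steps 2 to 4 use steepness only through this inclusion.

**Step 2: the norm $N_\theta$.** Under (A2), the densities of $u'Y$, $|u|=1$, are uniformly bounded. Thus $F(u,\theta)$ is Lipschitz in $\theta$, uniformly in $u$. It is also jointly continuous, since hyperplanes are null sets. For $\theta\in\Omega$, the weight $b_\theta(g)=\dot\ell(F(g,\theta))$ is continuous, positive, even and homogeneous of degree zero on $g\ne0$. Hence
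$$\nabla N_\theta(x)=\int g\,b_\theta(g)\,\mathbf 1\{g'x>0\}\,d\gamma(g),$$
which is bounded. We use this formula to set $\nabla N_\theta(0)=0$.

Write $x=|x|e$ and $g=se+g_\perp$ with $g_\perp\perp e$. For small $z$, the condition $g'(x+z)>0$ reads $s>-g_\perp'z/(|x|+e'z)$. Differentiating the integral over $s$ at $z=0$ gives
$$\nabla^2N_\theta(x)=\frac1{2|x|}\,\mathbb E[G_xG_x'\,b_\theta(G_x)],$$
where $G_x$ is standard Gaussian on $x^\perp$. This matrix is continuous in $(\theta,x)$ for $x\ne0$, and it is positive semidefinite with kernel $\mathbb Rx$.

Use this formula when $|z|\le|x|/2$, and the boundedness of $\nabla N_\theta$ otherwise. We obtain, locally uniformly in $\theta$,
$$|\nabla N_\theta(x+z)-\nabla N_\theta(x)|\le C|z|/|x|.\tag{15}$$
Finally, $\int g\,b_\theta\,d\gamma=0$. So for every point $\vartheta$ and every distribution $\tilde P$, with halfspace probabilities $\tilde F$,
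$$\int g\,b_\theta(g)\,\tilde F(g,\vartheta)\,d\gamma(g)=-\int\nabla N_\theta(y-\vartheta)\,d\tilde P(y).\tag{16}$$

**Step 3: the diffeomorphism.** Since $f$ is bounded and $p\ge2$, we have $\sup_\theta\mathbb E|Y-\theta|^{-3/2}<\infty$. By Step 2 and uniform integrability, $M(\theta)$ is finite and continuous on $\Omega$. It is positive definite because $P$ gives no mass to lines.

A first-order expansion of $\ell$, together with (F2) and (16), gives
$$R(\theta+z)-R(\theta)=\mathbb E[\nabla N_\theta(Y-\theta)-\nabla N_\theta(Y-\theta-z)]+o(|z|).$$
By (15) and dominated convergence, the right side is $M(\theta)z+o(|z|)$. Theorem 1(i) and Step 1 show that $R:\Omega\to\mathbb R^p$ and $Q_P$ are mutually inverse. The inverse function theorem then shows that $Q_P$ is $C^1$.

**Step 4: perturbations.**

**Lemma 1.** *Let (A1) and (A2) hold, let $Q_P(\mathbb R^p)\subset\Omega$, and let $V$ be compact. For any distribution $\tilde P$, put $\Delta=\sup_{g,s}|\tilde F_g(s)-F_g(s)|$, $\theta=Q_P(v)$ and $\tilde\theta=Q_{\tilde P}(v)$. As $\Delta\to0$, uniformly in $\tilde P$ and $v\in V$, we have $\tilde\theta-\theta=O(\Delta)$ and*
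$$M(\theta)(\tilde\theta-\theta)=\int\nabla N_\theta(y-\tilde\theta)\,d(\tilde P-P)(y)+o(\Delta)+O(\tilde P\{\tilde\theta\}).\tag{17}$$

*Proof.* Take a compact convex $L\subset\Omega$ containing $0$ and a neighborhood of $Q_P(V)$. For small $\Delta$, the bounds of (F2) hold on $L$ for $\tilde P$, with $d/2$ in place of $d$. Thus $L\subset\Omega_{\tilde P}$, and $\Phi_{\tilde P}-\Phi$ is $C\Delta$-Lipschitz on $L$.

By Step 3, $\nabla^2\Phi\ge\lambda I$ on $L$ for some $\lambda>0$. On a small sphere of radius $r$ about $\theta$, the objective for $\tilde P$ exceeds its value at $\theta$ by at least $\lambda r^2/2-C\Delta r$. Convexity gives $|\tilde\theta-\theta|\le3C\Delta/\lambda$.

Since $v\in\partial\Phi_{\tilde P}(\tilde\theta)$, (13) and (F1) give
$$R_{\tilde P}(\tilde\theta)-v=O(\tilde P\{\tilde\theta\}).$$
Step 3 gives
$$R(\tilde\theta)-v=M(\theta)(\tilde\theta-\theta)+o(\Delta).$$
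Uniform continuity of $\dot\ell$ on $[d/2,1-d/2]$ gives
$$R_{\tilde P}(\tilde\theta)-R(\tilde\theta)=\int g\,b_\theta(g)\{\tilde F(g,\tilde\theta)-F(g,\tilde\theta)\}\,d\gamma+o(\Delta).$$
These three relations and (16) yield (17). ∎

Apply the lemma to $\tilde P=(1-t)P+t\delta_y$, for which $\Delta\le t$. If $y\ne\theta$, then $\tilde P\{\tilde\theta\}=0$ for small $t$, and dividing (17) by $t$ yields (8).

If $y=\theta$, contamination raises the right limits in (13) and lowers the left limits. No directional derivative at $\theta$ decreases, so $\tilde\theta=\theta$. This proves part (i).

**Step 5: necessity.** Suppose that (6) fails. Let $e$ be a unit vector and $P$ the uniform distribution on $\{|y|\le1,\ e'y\le0\}$. In this step the base point $o$ is any interior point.

If $\omega$ is the angle between $u$ and $e$, then $1-F(u,0)=\omega/\pi$. Since (6) fails, (4) converges absolutely at $0$, and by symmetry $R(0)=r_0e$ for some $r_0$. As $\Phi=\infty$ off $K$, the vector $v=(r_0+1)e$ is also a subgradient at $0$. So $Q_P(v)=0$, a boundary point.

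Let $\tilde P_t=(1-t)P+t\delta_e$, with halfspace probabilities $\tilde F^t$. By uniqueness and symmetry, $Q_{\tilde P_t}(v)=s_te$ for some real $s_t$. Suppose that $s_t=O(t)$ along a sequence $t\to0$. Then $s_te$ is eventually a non-atom in $\Omega_{\tilde P_t}$, so $R_{\tilde P_t}(s_te)=v$.

For unit vectors $u$ with $u'e>0$ and small $t$, the boundedness of the projected densities gives $\tilde F^t(u,s_te)\ge1/4$ and
$$1-\tilde F^t(u,s_te)\ge\max\{t,\ \omega/\pi-Ct\}\ge\frac{\omega}{\pi(1+C)}.$$
The opposite directions are handled by $\ell(1-t)=-\ell(t)$. Because (6) fails, these bounds give an integrable majorant in (4). Hence $R_{\tilde P_t}(s_te)\to r_0e\ne v$, a contradiction. So $|s_t|/t\to\infty$, which proves (ii). ∎

*Proof of Remark 1.* Only Step 1 needs attention, and it is vacuous if $K=\mathbb R^p$. If $K$ is round, it is bounded, so $\Phi=\infty$ off $K$. A boundary point $\theta$ lies on the boundary of a ball of some radius $r$ containing $K$, with outer normal $u_0$.

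The halfspace $\{u'(y-\theta)>0\}$ cuts from this ball a cap of height $r|u-u_0|^2/2$. So (14) improves to $1-F(u,\theta)\le C|u-u_0|^{p+1}$. The integral in Step 1 is then comparable to $\int_0^\eta t^{p-2-\kappa(p+1)}dt$, which diverges when $\kappa\ge(p-1)/(p+1)$. ∎

*Proof of Remark 2.* Write $F_u^c=A_u/(A_u+B_u)$, where $A_u(s)=\mathbb E\psi_c(s-u'Y)$ is nondecreasing and $B_u(s)=\mathbb E\psi_c(u'Y-s)$ is nonincreasing. Both are jointly continuous, and $A_u+B_u>0$. So $F^c_u$ is a continuous distribution function with $F^c_{-u}(-s)=1-F_u^c(s)$, and (F2) holds. Existence of a minimizer, and continuous differentiability of the potential on $\Omega$, follow as in Section S1.

For $\theta$ and $u_0$ as in Step 1, $B_u(u'\theta)\le|u-u_0|\,\mathbb E|Y-\theta|$. This gives (14), so all minimizers lie in $\Omega$.

If $F_u^c$ is constant on an open interval, with a value in $(0,1)$, then $A_u$ is constant there, and $u'Y$ has no mass in the interval. The uniqueness argument of Section S1 therefore applies. The minimizer is continuous in $v$, and its inverse is the gradient of the potential. ∎

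### S3 Proof of Theorem 3

*(i)* Let $v=\ell(\tau)u$, so that $|v|=\ell(1-\tau)$. Let $\tilde\Phi$ and $\tilde\theta$ be the potential and the quantile of the contaminated distribution. Since $\tilde F_g\ge(1-\epsilon)F_g$ and $\phi_{-g}=\phi_g$,
$$\tilde\Phi(\theta)\ge J(\theta):=2\int_{g'\theta>0}\int_0^{g'\theta}\ell((1-\epsilon)F_g(s))\,ds\,d\gamma.$$
The function $J$ does not depend on $H$, and its integrand is bounded. Dominated convergence, along sequences with convergent directions, gives $J(\theta)/|\theta|\to\ell(1-\epsilon)$ as $|\theta|\to\infty$. If $\epsilon<\tau$, this limit exceeds $|v|$. As $\tilde\Phi(\tilde\theta)\le v'\tilde\theta$, the quantile is bounded uniformly in $H$.

If $\epsilon>\tau$, take $H=\delta_z$ with $z=rv$. Then $\tilde F_g(s)\le1-\epsilon$ for $s<g'z$. By minimality, the symmetry in $g$, and (2),
$$v'(z-\tilde\theta)\le\tilde\Phi(z)-\tilde\Phi(\tilde\theta)\le\ell(1-\epsilon)\,|z-\tilde\theta|.$$
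If $\tilde\theta$ stayed bounded as $r\to\infty$, we would obtain $|v|\le\ell(1-\epsilon)$, which is false.

*(ii)* Let $\theta=\theta_{\tau,u}$ and $d=D_P(0)$. By Theorem 2, $|R(\theta)|=\ell(1-\tau)$, so (9) gives $D_P(\theta)\le\tau$. In particular $\theta\ne0$.

Put $e=\theta/|\theta|$ and $\eta=P(|Y|>|\theta|/2)$. If $g'e>0$, then $F(g,\theta)\ge d$. If $g'e>|g|/2$, then also $1-F(g,\theta)\le\eta$. With $\beta=2\int_{g'e>|g|/2}g'e\,d\gamma$, which depends only on $p$,
$$\tau^{-\kappa}\ge e'R(\theta)=2\int_{g'e>0}g'e\;\ell_\kappa(F(g,\theta))\,d\gamma\ge\beta\eta^{-\kappa}-d^{-\kappa}.$$
Since $\tau<d$, it follows that $\tau\le(2/\beta)^{1/\kappa}\eta$. ∎

### S4 Proof of Theorem 4

The argument is a truncated form of the strict propriety of integrated binary scoring rules (Gneiting and Raftery 2007).

The two potentials vanish at $0$ and have the same gradient almost everywhere, so they agree on $\Omega$. Put
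$$S(g,s)=1-F_g(s),\qquad\tilde S(g,s)=1-\tilde F_g(s),\qquad E=\{(g,s):0<s<\sup_{y\in K}g'y\}.$$
On $E$, both $S$ and $\tilde S$ take values in $(0,1-d]$ for some $d>0$. The function $w=\ell(1-S)-\ell(1-\tilde S)$ has the sign of $\tilde S-S$. Equality of the potentials says that
$$\iint_E w(g,s)\,\mathbf 1\{g'y>s\}\,ds\,d\gamma=0,\qquad y\in\Omega.\tag{18}$$

The map $T_k(y)=(1-1/k)\,y\,\mathbf 1\{|y|\le k\}$ sends $K$ into a compact subset of $\Omega$. Let $S_k(g,s)=P(g'T_k(Y)>s)$, and define $\tilde S_k$ in the same way. On $E$, we have $S_k\uparrow S$ and $\tilde S_k\uparrow\tilde S$.

Evaluate (18) at $T_k(y)$ and integrate against $\tilde P-P$. Fubini's theorem applies by (F2), and gives
$$\iint_E w\,(\tilde S_k-S_k)\,ds\,d\gamma=0.$$
The integrand is at least $-|w|\min(S,\tilde S)$. In cases (a) and (b), $|w|\min(S,\tilde S)$ is bounded and $E$ has finite measure. In case (c), it is at most $CS^{1-\kappa}$, which is integrable by Markov's inequality.

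Fatou's lemma now yields $\iint_Ew(\tilde S-S)\,ds\,d\gamma\le0$. Hence $S=\tilde S$ almost everywhere on $E$, and both vanish at the remaining points with $s>0$. Using $g$ and $-g$, the laws of almost all projections agree. The characteristic functions then agree, so $P=\tilde P$. ∎

### S5 Proof of Theorem 5

**Lemma 2.** *Let $r:(\mathbb R^p\setminus\{0\})^n\to\mathbb R^p$ be bounded, continuous and orthogonally equivariant. Suppose that, in each argument separately, $r$ is positively homogeneous of degree zero and is almost everywhere the gradient of a Lipschitz function. Then, for an odd function $\lambda$ on $\{-1,1\}^n$,*
$$r(x_1,\dots,x_n)=\int g\,\lambda(\operatorname{sgn}g'x_1,\dots,\operatorname{sgn}g'x_n)\,d\gamma(g).\tag{19}$$

*Proof.* The maps satisfying the hypotheses form a vector space. It contains every map (19), because in the argument $x_i$ such a map is the gradient of $\int\{a_0(g)g'x_i+a_1(g)|g'x_i|\}d\gamma$, with bounded $a_0,a_1$.

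For a unit vector $e$ and signs $\varepsilon_i$, (19) takes the value $\lambda(\varepsilon)e$ at $(\varepsilon_1e,\dots,\varepsilon_ne)$. These maps therefore span a subspace of dimension $2^{n-1}$. It suffices to bound the dimension of the whole space by $2^{n-1}$.

Let $\bar r(z)=\mathbb E\,r(z_1+G_1,\dots,z_n+G_n)$, with independent standard Gaussian vectors $G_i$. This map is real analytic and equivariant, it determines $r$, and its Jacobian in each $z_i$ is symmetric. For a multi-index $k$, let $T_k$ be the tensor obtained by differentiating $\bar r$ at $0$, $k_i$ times in $z_i$ for each $i$. Its order is $m=1+\sum k_i$.

Symmetry of the Jacobians allows the output index to be exchanged with any other index. So $T_k$ is totally symmetric. It is also orthogonally invariant. Hence $T_k(w,\dots,w)=t_k|w|^m$ for a scalar $t_k$, which is zero when $m$ is odd.

By homogeneity, replacing $G_i$ by $sG_i$ in $\bar r$ has the same effect as replacing $z_i$ by $z_i/s$. Differentiating at $s=1$ shows that the Laplacian of $\bar r$ in $z_i$ equals $-(z_i'\nabla_{z_i})\bar r$. Thus the trace of $T_{k+2e_i}$ equals $-k_iT_k$. Since $|w|^{m+2}$ has nonzero Laplacian, $t_k$ determines $t_{k+2e_i}$.

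So $r$ is determined by the $t_k$ with $k\in\{0,1\}^n$ and $\sum k_i$ odd. There are $2^{n-1}$ of these. ∎

*One sign at a time.* Fix $\nu\in\mathcal M$ and $w\in(0,1)$, and put $\psi(x)=\rho((1-w)\nu+w\delta_{x/|x|})$. Let $P$ give mass $w$ to the origin and mass $1-w$ to the law of $-LZ$, where $Z\sim\nu$.

As $L\to\infty$, any fixed $x\ne0$ becomes a non-atom of $\Omega_P$, and $\rho(\mu_{P,x})\to\psi(x)$. Hence $\psi$ is monotone. Comparing $x$ with $sz$ and letting $s\downarrow0$ gives
$$x'\psi(x)\ge x'\psi(z),\qquad x,z\ne0.\tag{20}$$
So $\psi(x)$ is a subgradient at $x$ of the Lipschitz convex function $x\mapsto\sup_zx'\psi(z)$.

Inequality (20) is the strategy-proofness condition of voting theory. Formula (19) parallels Gibbard's (1977) decomposition of strategy-proof random rules into one-voter rules and two-alternative votes. We do not use his theorem.

*Identifying the score.* Let $\sigma$ be the uniform law on the sphere and $e$ a unit vector. For $0<\epsilon<1$ and $\epsilon/2\le t\le1-\epsilon/2$, put
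$$\mu_{\epsilon,t}=\epsilon\sigma+(t-\epsilon/2)\delta_e+(1-t-\epsilon/2)\delta_{-e},\qquad\ell^{\epsilon}(t)=e'\rho(\mu_{\epsilon,t}).$$
The function $\ell^\epsilon$ is continuous, and it is nondecreasing by (20). Equivariance gives $\ell^\epsilon(1-t)=-\ell^\epsilon(t)$.

By the previous step, Lemma 2 applies to $r(x)=\rho(\mu)$ with $\mu=\epsilon\sigma+(1-\epsilon)n^{-1}\sum_i\delta_{x_i/|x_i|}$. Evaluation at $x_i=\pm e$ identifies $\lambda$, and we obtain
$$\rho(\mu)=\int g\,\ell^\epsilon(\mu\{x:g'x\ge0\})\,d\gamma(g).\tag{21}$$
Any probability measure on the sphere gives zero mass to almost every equator. So (21) extends by weak continuity to all probability measures $\mu\ge\epsilon\sigma$.

Applying (21) with $\eta<\epsilon$ to $\mu_{\epsilon,t}$ shows that $\ell^\eta$ extends $\ell^\epsilon$. These functions therefore define a single $\ell$ on $(0,1)$. For $\mu\in\mathcal M$, apply (21) to $\epsilon\sigma+(1-\epsilon)\mu$ and let $\epsilon\to0$. The hemisphere masses stay in a compact subinterval of $(0,1)$, so the formula passes to the limit. Since $\mu_{P,\theta}\{x:g'x\ge0\}=F(g,\theta)$, this is (4). ∎

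### S6 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* Halfspaces form a Donsker class (van der Vaart and Wellner 1996, Sections 2.5 and 2.6). That is, their empirical process converges weakly to a tight Gaussian process, and it is asymptotically equicontinuous for the pseudometric $P(A\triangle B)$.

Apply Lemma 1 with $\tilde P=P_n$. Then $\Delta=O_p(n^{-1/2})$, and almost surely every atom has mass $1/n$. The parallel halfspaces through $\theta$ and $\tilde\theta$ differ by a set of probability at most $C|\tilde\theta-\theta|$. By (16) and equicontinuity, replacing $\tilde\theta$ by $\theta$ in the integral of (17) costs $o_p(n^{-1/2})$, uniformly on $V$. This gives (10).

By (16), the leading term of (10) is a bounded linear image of the halfspace empirical process. Weak convergence follows.

Finally, let $v_n=v+e_j/\sqrt n$. Bounded convergence gives $\mathbb E|IF(Y;v_n)-IF(Y;v)|^2\to0$. So (10) and Theorem 2 imply
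$$\sqrt n\{\widehat Q(v_n)-\widehat Q(v)\}=\sqrt n\{Q_P(v_n)-Q_P(v)\}+o_p(1)=M(\theta)^{-1}e_j+o_p(1).\qquad∎$$

*Proof of Theorem 7.* Apply Lemma 1 with $\tilde P=P_t$, and write $\theta_t=Q_{P_t}(v)$. Splitting into the shells $2^k\le1+|y|<2^{k+1}$, (A2) and (A4) give
$$\Delta\le\sup_{|u|=1,\,s}P\big(|u'Y-s|\le C|t|(1+|Y|)\big)\le C|t|\sum_{k\ge0}2^{kp}\,2^{-k(p+a)}=O(|t|).$$
Hence $\theta_t-\theta=O(|t|)$.

For bounded $\vartheta$ and small $t$, the event $Y_t=\vartheta$ forces $|Y-\vartheta|\le C|t|$. So $P_t\{\theta_t\}$ and $P_t\{\theta\}$ are $O(|t|^p)=o(|t|)$. Equation (17) becomes
$$M(\theta)(\theta_t-\theta)=\mathbb E[\nabla N_\theta(Y_t-\theta_t)-\nabla N_\theta(Y-\theta_t)]+o(|t|).$$

Divided by $t$, the integrand converges almost surely to $\nabla^2N_\theta(Y-\theta)\,\partial_jh(X,\varepsilon)$. Compare each of its two terms with $\nabla N_\theta(Y-\theta)$ using (15). This bounds the quotient by $C(1+|Y|)/|Y-\theta|$, which is integrable. Dominated convergence proves the first equality in (11).

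The same calculation with $\theta$ in place of $\theta_t$, together with (8) and $P_t\{\theta\}=o(|t|)$, proves the second. ∎
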